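# Learning Gradients from Their Norms: Quantized Training Without Gradient Differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** DIANA was introduced because QSGD and TernGrad, which quantize the gradients themselves, fail to learn the local gradients at the optimum. On heterogeneous strongly convex problems, their known guarantee for reaching squared distance $\epsilon$ is $O(1/\epsilon)$ rounds, even with full gradients. We ask whether this is a limitation of the messages or of the way the server uses them. We leave the workers unchanged and allow an arbitrary server. For $\ell_2$-quantization, the optimal dependence on the accuracy is then $\epsilon^{-2/3}$, up to logarithms. Our method discards the ternary symbols and recovers the gradients from the transmitted norms alone, at a cost polynomial in the dimension and the condition number. The lower bound holds for every $\ell_p$-quantization, so no server can extract linear convergence from these messages. We also locate the precision of the norms at which the exponent jumps to $1$. Finally, for analytic losses such as regularized logistic regression, polylogarithmically many rounds suffice.

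## 1. Introduction

In distributed training, workers often compress their gradients before sending them to a server. In QSGD [1] and TernGrad [20], a message has two parts: a float, which is an $\ell_p$ norm of the gradient, and a random vector of ternary symbols. The server multiplies the two and treats the product as a stochastic gradient. When the workers hold different data, their gradients do not vanish at the solution, and in general neither does the quantization noise.

**Gradient differences.** Mishchenko, Gorbunov, Takáč and Richtárik [14] removed this noise by changing the message. A DIANA worker stores an estimate of its gradient and quantizes only the difference from it. With full gradients, DIANA converges linearly, whereas the same paper obtains $O(1/\epsilon)$ for QSGD and TernGrad. The idea was later extended to general compressors [10] and accelerated [12].

This comparison leaves a question open: *can a better server learn the gradients from the original messages, and how fast?*

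The answer depends on the compressor. Under random sparsification a server can collect exact coordinates, an idea used by SEGA [8]. For generic unbiased noise, $1/\epsilon$ is the classical limit [15]. Known lower bounds for compressed optimization choose a worst-case compressor [9] or a noisy gradient oracle [13], so they do not settle the question for these quantizers. We know of no earlier bound better than $O(1/\epsilon)$, and of no lower bound that excludes linear convergence for all servers.

**What a norm reveals.** Boulmezaoud, Cieutat and Daniilidis [4] proved that the map $x\mapsto\|\nabla f(x)\|_2$ determines a convex $C^2$ function that is bounded below, up to a constant. This was extended to nonsmooth functions [16] and shown to be stable under uniform perturbations [5]. These results are the closest to ours. They assume that the norm is known on a whole region and give no query bounds. Grid methods for the underlying eikonal equation, such as [11], use a number of points exponential in the dimension.

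**The problem.** We consider

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+R(x),\tag{1}$$

where every $f_i$ is $L$-smooth and $\mu$-strongly convex, and $R$ is proper, closed and convex. Let $x^*$ be the solution and $\kappa:=L/\mu$. The server knows $R$, $L$, $\mu$, a point $x^0$, and positive bounds

$$\Delta_0\ge\|x^0-x^*\|_2,\qquad \zeta_*^2\ge\frac1n\sum_{i=1}^n\|\nabla f_i(x^*)\|_2^2 .$$

An *$\epsilon$-solution* is a point $\hat x$ with $\|\hat x-x^*\|_2^2\le\epsilon$, where $\epsilon\le\Delta_0^2$. The relative accuracy is $\bar\epsilon:=\min\{1,\mu^2\epsilon/\zeta_*^2\}$.

**Notation.** From now on, $|\cdot|$ is the Euclidean norm of a vector or the operator norm of a matrix. For $h:[0,\tau]\to\mathbb R^d$, we write $\|h\|$ for the $L^2$ norm. By $\mathrm{poly}(\cdot)$ we mean a quantity, at least $1$, that is bounded by a fixed polynomial in the arguments.

## 2. Contributions

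**Table 1.** Rounds needed for an $\epsilon$-solution with full local gradients. Only the dependence on $\epsilon$ is shown.

| Quantized vector | $p$ | Losses | Relative error of floats | Rounds | Reference |
|---|---|---|---|---|---|
| difference | any | smooth | $0$ | $O(\log 1/\epsilon)$ | [14] |
| gradient | any | smooth | $0$ | $O(1/\epsilon)$ | [14] |
| gradient | $2$ | smooth | $\epsilon/\mathrm{polylog}$ | $\tilde O(\epsilon^{-2/3})$ | Cor. 4.2 |
| gradient | $2$ | analytic | $\epsilon/\mathrm{polylog}$ | $\mathrm{polylog}(1/\epsilon)$ | Thm. 4.4 |
| gradient | any | smooth | $0$ | $\Omega(\epsilon^{-2/3})$ | Thm. 5.1(i) |
| gradient | any | smooth | $C_0\epsilon$ | $\Omega(1/\epsilon)$ | Thm. 5.1(ii) |

⋄ **Gradients from norms.** Our method, EIKON, computes a gradient to relative error $\delta$ from $\mathrm{poly}(d,\kappa,\log\frac1\delta)\,\delta^{-4/3}$ gradient norms (Theorem 4.1). This makes the determination theorem of [4] algorithmic for smooth strongly convex functions, with the optimal exponent.

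⋄ **The minimax exponent of QSGD messages.** The exponent for $\ell_2$-quantized gradients is exactly $2/3$. The lower bound covers all $p\in[1,\infty]$ and all choices of blocks. Thus, for linear convergence, the workers must change what they send, as they do in DIANA.

⋄ **A precision threshold.** The improvement needs only about $\log_2(1/\epsilon)$ correct bits in each float, and this number is sharp to leading order.

⋄ **Analytic losses.** On regularized logistic regression, the convex test problem of [14], unmodified QSGD workers suffice for polylogarithmic round complexity.

## 3. The Algorithm

We first specify the workers. They apply the block $p$-quantization of [14] to their full gradients.

**Definition 3.1 (Memoryless workers).** Fix $p\in[1,\infty]$ and a partition of the coordinates into blocks of size at least $2$. On a query $x$, worker $i$ computes $g=\nabla f_i(x)$. For every block $g(l)$, it returns the float $\|g(l)\|_p$ and, for each coordinate $j$ of the block, the symbol

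$$\mathrm{sign}(g_j)\,\xi_j,\qquad \xi_j\sim\mathrm{Be}\big(|g_j|/\|g(l)\|_p\big).$$

The $\xi_j$ are independent, and a zero block gives zero symbols. The floats have *precision $\nu$* if each may be multiplied by an arbitrary factor in $[1-\nu,1+\nu]$. In one *round*, the server sends one query to each worker. The server may be any randomized algorithm.

The queries in a round may differ between workers. Requiring a common broadcast point multiplies our upper bounds by at most $n$.

For $p=2$, the floats give $|\nabla f_i(x)|$ with relative error $\nu$. We now describe how to compute $\nabla f(x)$, for one function $f=f_i$, to relative error $\delta\le1/2$ from such values.

**Normalization.** Query $x$. If the reported norm is zero, return zero. Otherwise let $G$ be twice the reported norm, so that $|\nabla f(x)|\le G\le3|\nabla f(x)|$ when $\nu\le1/2$. Replacing $f$ by $y\mapsto LG^{-2}f(x+Gy/L)$, we may assume that

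$$x=0,\qquad L=1,\qquad\mu=1/\kappa,\qquad|\nabla f(0)|\le1 .\tag{2}$$

It then suffices to reach absolute error $\delta/3$. The server can evaluate $W:=\frac12|\nabla f|^2$.

**The action.** For $h\in L^2([0,\tau];\mathbb R^d)$, define a path and its residual by

$$y_h(t):=-\int_0^th(s)\,ds,\qquad\rho(h):=\|h-\nabla f(y_h)\| .$$

Expanding the square gives De Giorgi's energy identity (see [2]):

$$\int_0^\tau\Big(\tfrac12|h|^2+W(y_h)\Big)dt=f(0)-f(y_h(\tau))+\tfrac12\rho(h)^2 .\tag{3}$$

The left side involves only norms of gradients. For large $\tau$, it is nearly minimized by the gradient flow, for which $h(0)=\nabla f(0)$.

Since $W$ need not be convex or differentiable, we smooth it. For any function $\varphi$, put $\varphi_\eta(y):=\mathbf E\,\varphi(y+\eta z)$, with $z$ uniform in the unit ball. Define

$$J_\eta(h):=\int_0^\tau\Big(\tfrac12|h|^2+W_\eta(y_h)\Big)dt,\qquad P_\eta[h](t):=\int_t^\tau\nabla W_\eta(y_h(s))\,ds .$$

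The $L^2$ gradient of $J_\eta$ at $h$ is $h-P_\eta[h]$.

**The estimator.** For a unit vector $u$, let $D_u\varphi(y):=\frac1{2\eta}\big(\varphi(y+\eta u)-\varphi(y-\eta u)\big)$. Draw $B$ independent, uniformly random orthonormal bases $(u_{b1},\dots,u_{bd})$, and set

$$\mathcal G(y):=\frac1B\sum_{b=1}^B\sum_{j=1}^dD_{u_{bj}}W(y)\,u_{bj}.$$

Split $[0,\tau]$ into $m$ equal cells $I_k$ and draw an independent uniform time $s_k$ in each. Writing $\mathrm{len}$ for length, set

$$\hat P(t):=\sum_{k=1}^m\mathrm{len}\big(I_k\cap[t,\tau]\big)\,\mathcal G(y_h(s_k)).\tag{4}$$

This takes $2dBm$ queries. It is essential that all cells use the same directions.

**EIKON.** The parameters are

$$\tau=100\kappa\ln(\kappa/\delta),\qquad K=210\tau^{3/2},\qquad\Lambda=6dK\tau^{5/2},\qquad S=\lceil4000\tau^3\Lambda\rceil,$$

and $\eta_{\min}$ is the largest power of two not exceeding $\delta/(81\tau)$. The values of $B$ and $m$ are given in Lemma C.1.

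> **Algorithm 1** EIKON (under the normalization (2))
>
> 1. Set $h=0$.
> 2. For $\eta=1,\frac12,\frac14,\dots,\eta_{\min}$, repeat the following at most $S$ times:
>    - Compute $\hat P$ by (4), with fresh randomness.
>    - If $\|\hat P-h\|\le3\eta$, end this stage.
>    - Otherwise set $h\leftarrow h+\alpha(\hat P-h)$, where $\alpha=\eta/(\Lambda\|\hat P-h\|)$.
> 3. Return $\hat P(0)$.

All iterates $h$ are piecewise linear, so the server stores them exactly.

**Relation to DIANA.** The update of $h$ has the same form as DIANA's memory update. Here the memory belongs to the server, and it learns the gradients along a whole path from the query point towards the worker's own minimizer.

## 4. Theory: Upper Bounds

**Theorem 4.1.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, let $x\in\mathbb R^d$, and let $\delta,\beta\in(0,\frac12]$. There is $Q=\mathrm{poly}(d,\kappa,\log\frac1\delta,\log\frac1\beta)$ with the following property. Given Euclidean gradient norms of precision $\nu\le\delta^2/Q$, EIKON makes at most $Q\,\delta^{-4/3}$ queries. With probability at least $1-\beta$, its output $\hat g$, after undoing the normalization, satisfies*

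$$|\hat g-\nabla f(x)|\le\delta\,|\nabla f(x)| .$$

**Proof sketch.** Although $J_\eta$ is not convex, every $O(\eta)$-stationary point is close to the gradient flow. Near the flow, identity (3) cancels the leading terms of both the curvature of $J_\eta$ and the noise from the random directions. Hence each stage needs few steps and few directions. The only power of $1/\eta$ comes from the integral in time. Its integrand varies at rate $1/\eta$, so stratified sampling has error of order $m^{-3/2}/\eta$. This equals $\eta$ when $m=\eta^{-4/3}$. The full proof is in Appendices B and C.

To solve (1), the server runs

$$x^{k+1}=\mathrm{prox}_{R/L}\Big(x^k-\frac1{nL}\sum_{i=1}^n\hat g_i^k\Big),\tag{5}$$

where $\hat g_i^k$ is the output of EIKON for $f_i$ at $x^k$, with $\delta=\sqrt{\bar\epsilon}/(4\kappa)$.

**Corollary 4.2.** *Let $p=2$ and $\beta\in(0,\frac12]$. There is $Q=\mathrm{poly}\big(d,\kappa,\log\frac{\Delta_0^2}{\epsilon\bar\epsilon},\log\frac n\beta\big)$ such that, with memoryless workers and precision $\nu\le\bar\epsilon/Q$, method (5) finds an $\epsilon$-solution with probability at least $1-\beta$ in at most $Q\,\bar\epsilon^{-2/3}$ rounds.*

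For comparison, the heterogeneity term in the bound of [14] for QSGD with one block is of order $\frac{\sqrt d}{n}\bar\epsilon^{-1}$.

### Analytic losses

With more regularity, the integral in time can be computed much faster.

**Assumption 4.3.** There is a known $r_0>0$ such that every $f_i$ extends holomorphically to $\{z\in\mathbb C^d:|\mathrm{Im}\,z|<r_0\}$, with $|\nabla^2f_i(z)|\le2L$ there.

For example, let $f_i$ be $\frac\mu2|x|^2$ plus an average of losses $\log(1+e^{-\langle a,x\rangle})$ with $|a|\le1$. The second derivative of $\log(1+e^{-w})$ is $1/(4\cosh^2(w/2))$, whose modulus is at most $1/2$ for $|\mathrm{Im}\,w|\le\pi/2$. So the assumption holds with $L=\frac14+\mu$ and $r_0=\pi/2$, whatever the number of data points.

**Theorem 4.4.** *Let $p=2$ and let Assumption 4.3 hold. There is*

$$Q=\mathrm{poly}\Big(d,\ \kappa,\ \frac{\Delta_0+\sqrt n\,\zeta_*/L}{r_0},\ \log\frac{\Delta_0^2}{\epsilon\bar\epsilon}\Big)$$

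*such that, with memoryless workers and precision $\nu\le\bar\epsilon/Q$, a deterministic server finds an $\epsilon$-solution in at most $Q$ rounds.*

## 5. Theory: Lower Bounds

The next result applies to every server, including those that use the ternary symbols.

**Theorem 5.1.** *Let $p\in[1,\infty]$. There are positive constants $\mu,L,\zeta_*,\Delta_0,c_0,C_0$, depending only on $p$, with the following property. Take $n=2$, $R=0$, $x^0=0$, any $d\ge2$, any blocks and any $\epsilon\le c_0$. Suppose that, on every instance, a server with memoryless workers finds an $\epsilon$-solution in $T$ rounds with probability at least $2/3$. Then:*

*(i) $T\ge c_0\,\epsilon^{-2/3}$, even if the floats are exact;*

*(ii) $T\ge c_0/(d\epsilon)$ if the floats have precision $\nu\ge C_0\epsilon$.*

*For $p\in\{1,2,\infty\}$, one can take $L/\mu=2$.*

The rescaling $f_i\mapsto s^2f_i(\cdot/s)$ preserves $\mu$, $L$ and $\bar\epsilon$, so these are lower bounds in terms of $\bar\epsilon$. Hence the exponent in Corollary 4.2 is optimal. So is the exponent in Theorem 4.1, since any improvement would carry over to the corollary.

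**Proof sketch.** Take a thin tube around the steepest descent path of one worker. Along it, we change the gradient norm by $m$ disjoint bumps with random signs, as in Bakhvalov's lower bound for integration [3]. We then construct a smooth strongly convex function that has *exactly* this gradient norm. The bumps change the function by about $m^{-3/2}$. Across a tube of width $\eta=m^{-3/4}$, this tilts the gradient by about $\eta$ and moves $x^*$ by as much. Each float reveals at most one sign, and the symbols need $\eta^{-2}\gg m$ queries to detect the tilt. The full proof is in Appendix F.

## 6. Discussion

The local gradients can be learned from QSGD messages, and at high accuracy the floats carry more information about them than the symbols do. For general smooth losses the cost remains polynomial in $1/\epsilon$. The advantage of gradient differences is therefore exponential against every server.

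Our upper bounds describe what the messages contain and are not practical proposals. The proof of Theorem 4.1 gives a factor $\tilde O(d^{10/3}\kappa^{18})$, which we have not tried to reduce, and it requires full local gradients. For $p\ne2$, including TernGrad, we only know that the exponent lies in $[2/3,1]$. Our argument uses the fact that the defect in (3) is a square, which is special to the Euclidean norm.

## Appendix A. Basic Identities and Inequalities

In Appendices A–C we assume (2), take $\eta\in[\eta_{\min},1]$, and add a constant to $f$ so that $\min f=0$.

**Smoothness and strong convexity.** We have

$$2f/\kappa\le|\nabla f|^2\le2f,\qquad f(0)\le\kappa/2 .\tag{6}$$

**Ball averages.** Let $u$ be uniform on the unit sphere. If $\varphi$ is locally Lipschitz, then $\varphi_\eta\in C^1$, and the divergence theorem gives (see [7])

$$\nabla\varphi_\eta(y)=\mathbf E\,\nabla\varphi(y+\eta z)=\frac d\eta\,\mathbf E[\varphi(y+\eta u)\,u].\tag{7}$$

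Almost everywhere, $\kappa^{-1}I\preceq\nabla^2f\preceq I$ and $\nabla W=\nabla^2f\,\nabla f$. Hence $f_\eta\in C^2$ and

$$\begin{gathered}f\le f_\eta\le f+\tfrac12\eta^2,\qquad|\nabla f_\eta-\nabla f|\le\eta,\\ \kappa^{-1}I\preceq\nabla^2f_\eta\preceq I,\qquad|\nabla W_\eta-\nabla^2f_\eta\nabla f_\eta|\le2\eta .\end{gathered}\tag{8}$$

The last bound uses $|\nabla f(y+\eta z)-\nabla f_\eta(y)|\le2\eta$.

**The horizon.** Put $q=\kappa/\delta\ge2$. Then $\eta_{\min}\ge1/(16200\,q\ln q)\ge q^{-16}$ and $e^{-\tau/\kappa}=q^{-100}$. Therefore

$$\kappa e^{-\tau/(2\kappa)}\le\eta^2,\qquad e^{-\tau/\kappa}\le\eta/8,\qquad\tau\ge\kappa .\tag{9}$$

**Concentration** [17, Theorem 3.5]. If $X_k$ are independent centered random vectors in a separable Hilbert space, with norms at most $c_k$, then for every $\lambda>0$,

$$\Pr\Big(\Big\|\sum_kX_k\Big\|>\Big(2\lambda\sum_kc_k^2\Big)^{1/2}\Big)\le2e^{-\lambda}.\tag{10}$$

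## Appendix B. Lemmas on the Action

Throughout, $y=y_h$, $\rho=\rho(h)$, $P=P_\eta[h]$ and $r=h-\nabla f(y)$. Put $\ell(v,x):=\frac12\mathbf E|v-\nabla f(x+\eta z)|^2$. Since $\frac d{dt}f_\eta(y)=-\langle h,\nabla f_\eta(y)\rangle$, expanding the square gives

$$J_\eta(h)=f_\eta(0)-f_\eta(y(\tau))+\int_0^\tau\ell(h,y)\,dt .\tag{11}$$

**Lemma B.1.** *For every $h$,*

$$\tfrac1{12}\rho^2-4\tau\eta^2\le J_\eta(h)-f(0)\le\rho^2+2\tau\eta^2 .\tag{12}$$

*If $\rho\le K$, then $\sup_t|\nabla f(y(t))|\le\sqrt2K$ and $\|h\|\le3K$.*

*Proof.* Let $g=\nabla f(y)$. By Young's inequality,

$$\tfrac d{dt}f(y)=-|g|^2-\langle g,r\rangle\le-\tfrac14|g|^2+\tfrac13|r|^2 .$$

Together with (6), this gives

$$f(y(t))\le\tfrac\kappa2e^{-t/(2\kappa)}+\tfrac13\rho^2,\qquad|g(t)|^2\le\kappa+\rho^2,\qquad\|g\|^2\le2\kappa+\tfrac43\rho^2 .$$

The last two bounds and $\kappa\le K^2$ prove the second claim. The first bound, (8) and (9) give $0\le f_\eta(y(\tau))\le\eta^2+\frac13\rho^2$.

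Next, $h-\nabla f(y+\eta z)$ differs from $r$ by at most $\eta$. Using $\frac56|a|^2-5|b|^2\le|a+b|^2\le2|a|^2+2|b|^2$, we get

$$\tfrac5{12}|r|^2-\tfrac52\eta^2\le\ell(h,y)\le|r|^2+\eta^2 .$$

Substituting these bounds and $f(0)\le f_\eta(0)\le f(0)+\eta^2/2$ into (11) yields (12). ∎

The next lemma is a perturbed, finite-horizon version of the argument in [4, Propositions 2.9(iv) and 3.5].

**Lemma B.2.** *If $\|h-P\|\le4\eta$, then $\sup_t|P(t)-\nabla f(y(t))|\le26\tau\eta$ and $\rho\le30\tau^{3/2}\eta$.*

*Proof.* Let $g=\nabla f_\eta(y)$, $H=\nabla^2f_\eta(y)$ and $e=h-P$. By (8), we have $\dot g=-H(P+e)$ and $\dot P=-Hg-\chi$, where $|\chi|\le2\eta$. Thus $a=g+P$ and $b=g-P$ satisfy

$$\dot a=-Ha-He-\chi,\qquad\dot b=Hb-He+\chi .$$

In each equation the forcing has $L^1$ norm at most $4\sqrt\tau\eta+2\tau\eta\le6\tau\eta$. The first equation contracts forward in time at rate $1/\kappa$. The second contracts backward in time.

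Let $\bar b=\sup_t|b(t)|$. We have $b(\tau)=a(\tau)$ because $P(\tau)=0$. Also $|a(0)|\le2|g(0)|+\bar b\le4+\bar b$. Hence

$$\bar b\le|a(\tau)|+6\tau\eta\le e^{-\tau/\kappa}(4+\bar b)+12\tau\eta .$$

By (9), $\bar b\le\eta+24\tau\eta$. Since $|g-\nabla f(y)|\le\eta$, the first claim follows. Finally, $\rho\le4\eta+26\tau^{3/2}\eta$. ∎

**Lemma B.3.** *If $\rho\le K\eta$ and $\|w\|\le\eta/\Lambda$, then*

$$J_\eta(h+w)\le J_\eta(h)+\langle h-P,w\rangle_{L^2}+\tfrac\Lambda2\|w\|^2 .$$

*Proof.* Let $\xi=y_{h+w}-y$, so that $\sup_t|\xi(t)|\le\sqrt\tau\|w\|$. We expand (11) to first order. The linear terms add up to the derivative $\langle h-P,w\rangle_{L^2}$. The term $-f_\eta$ is concave, so its remainder is nonpositive. For the integrand,

$$\ell(h+w,y+\xi)=\ell(h,y+\xi)+\langle w,h-\nabla f_\eta(y+\xi)\rangle+\tfrac12|w|^2 .$$

Apply (7) to the function $\frac12|h(t)-\nabla f(\cdot)|^2$. For $s\in[0,1]$, it gives

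$$|\nabla_x\ell(h,y+s\xi)-\nabla_x\ell(h,y)|\le\frac d\eta\,(|r|+\eta+|\xi|)\,s|\xi| .$$

So the remainder of the integrand is at most

$$\tfrac12|w|^2+|w||\xi|+\frac d{2\eta}(|r|+\eta+|\xi|)\,|\xi|^2 .$$

Its integral is at most $\frac12\big[1+2\tau+d\tau(\sqrt\tau K+\tau+\tau^{3/2})\big]\|w\|^2\le\frac\Lambda2\|w\|^2$. ∎

## Appendix C. Proof of Theorem 4.1

We use the Hilbert norm given by $\|\varphi\|_*^2:=|\varphi(0)|^2+\|\varphi\|^2$. It satisfies $\|\varphi\|_*\le\sqrt{2\tau}\sup_t|\varphi(t)|$. Call an estimate $\hat P$ *accurate* if $\|\hat P-P\|_*\le\eta$.

**Lemma C.1.** *Let $\lambda\ge1$ and, for a sufficiently large absolute constant $C$, let*

$$B=\lceil CdK^2\tau^3\lambda\rceil,\qquad m=\big\lceil C(dK^4\tau^4\lambda)^{1/3}\eta^{-4/3}\big\rceil,\qquad\nu\le\frac{\eta^2}{C\sqrt d\,K^2\tau^{3/2}} .$$

*If $\rho(h)\le K\eta$, then the estimate (4) is accurate with probability at least $1-4e^{-\lambda}$.*

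*Proof.* We bound three errors by $\eta/3$ each. In the first two steps the floats are exact. Let $\tilde P(t)=\int_t^\tau\mathcal G(y(s))\,ds$.

*(i) Directions.* For a unit vector $u$, let $\bar g(x)=\frac12\big(\nabla f(x+\eta u)+\nabla f(x-\eta u)\big)$. Factoring a difference of squares gives

$$D_uW=\langle\nabla D_uf,\bar g\rangle .$$

By smoothness, $|\nabla D_uf|\le1$, $|\bar g-\nabla f|\le\eta$ and $|D_uf-\langle u,\nabla f\rangle|\le\eta/2$. Also $\frac d{ds}D_uf(y)=-\langle\nabla D_uf(y),h\rangle$. Therefore, for every $t$,

$$\Big|\int_t^\tau D_uW(y)\,ds-\big\langle u,\nabla f(y(t))-\nabla f(y(\tau))\big\rangle\Big|\le\sqrt\tau\rho+\tau\eta+\eta\le3K\tau\eta .$$

Consequently, for any orthonormal basis, the function $t\mapsto\sum_ju_j\int_t^\tau D_{u_j}W(y)\,ds$ is uniformly within $3\sqrt dK\tau\eta$ of a function that does not depend on the basis. By (7), its mean over a random basis is $P$. It is therefore uniformly within $6\sqrt dK\tau\eta$ of $P$. By (10), with probability at least $1-2e^{-\lambda}$,

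$$\|\tilde P-P\|_*\le12K\tau^{3/2}\eta\sqrt{d\lambda/B}\le\eta/3 .$$

*(ii) Times.* Condition on the bases. By Lemma B.1, $|\nabla f|\le2K$ within distance $1$ of the path. Hence $|\frac d{ds}\mathcal G(y(s))|\le2\sqrt dK|h(s)|/\eta$ almost everywhere. Write $\hat P-\tilde P=\sum_kZ_k$, where

$$Z_k(t)=\int_{I_k\cap[t,\tau]}\big[\mathcal G(y(s_k))-\mathcal G(y(s))\big]ds .$$

The $Z_k$ are independent, and $\sup_t|Z_k(t)|\le c_k:=\frac{2\sqrt dK\tau}{m\eta}\int_{I_k}|h|$. By Cauchy–Schwarz and $\|h\|\le3K$,

$$\bar c:=\Big(\sum_kc_k^2\Big)^{1/2}\le\frac{6\sqrt dK^2}{\eta}\Big(\frac\tau m\Big)^{3/2}.$$

We have $\mathbf EZ_k(t)=0$ unless $t$ is interior to $I_k$, so $\sup_t|\sum_k\mathbf EZ_k(t)|\le\bar c$. Applying (10) to $Z_k-\mathbf EZ_k$ shows that, with probability at least $1-2e^{-\lambda}$,

$$\|\hat P-\tilde P\|_*\le\sqrt{2\tau}\,(1+2\sqrt{2\lambda})\,\bar c\le\eta/3 .$$

*(iii) Floats.* Every queried value of $W$ is at most $2K^2$, so it is reported with error at most $6\nu K^2$. This changes $\hat P$ uniformly by at most $6\sqrt d\,\tau\nu K^2/\eta$, and thus by at most $\eta/3$ in $\|\cdot\|_*$. ∎

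*Proof of Theorem 4.1.* We first follow the algorithm for as long as its estimates are accurate. We claim that each stage starts with $\rho\le60\tau^{3/2}\eta$. This holds in the first stage, where $\eta=1$ and $\rho(0)\le\sqrt\tau$.

At the start of such a stage, (12) gives $J_\eta(h)-f(0)\le3602\tau^3\eta^2$. While this bound holds, (12) also gives

$$\rho^2\le12\cdot3606\,\tau^3\eta^2\le K^2\eta^2,$$

so Lemmas B.3 and C.1 apply. An update $w=\alpha(\hat P-h)$ has $\|w\|=\eta/\Lambda$ and

$$\langle h-P,w\rangle_{L^2}\le-\big(\|\hat P-h\|-\eta\big)\|w\|\le-2\eta^2/\Lambda .$$

By Lemma B.3, it lowers $J_\eta$ by at least $\eta^2/\Lambda$, so the bound on $J_\eta$ persists. By the lower bound in (12), there are at most $3606\tau^3\Lambda\le S-1$ updates.

The stage therefore ends through its stopping test, with $\|h-P\|\le4\eta$. Lemma B.2 gives $\rho\le30\tau^{3/2}\eta$, which is the claim for the next stage. After the last stage, the same lemma gives

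$$|\hat P(0)-\nabla f(0)|\le27\tau\eta_{\min}\le\delta/3 .$$

There are at most $S'=S(1+\log_2(1/\eta_{\min}))$ estimates. Take $\lambda=\ln(4S'/\beta)$. Given that all earlier estimates were accurate, each one fails with probability at most $\beta/S'$. So all are accurate with probability at least $1-\beta$.

Each estimate takes $2dBm$ queries, and $\eta_{\min}\ge\delta/(162\tau)$. The stated bounds on the number of queries and on $\nu$ follow. ∎

## Appendix D. Proof of Corollary 4.2

Run $k_0=\lceil2\kappa\ln(2\Delta_0/\sqrt\epsilon)\rceil$ steps of (5). In each step, run EIKON for all workers in parallel, with failure probability $\beta/(nk_0)$ per call. Suppose that all calls succeed, and let $e_k=|x^k-x^*|$.

The average gradient has error at most $\frac\delta n\sum_i|\nabla f_i(x^k)|\le\delta(\zeta_*+Le_k)$. An exact gradient step is $(1-1/\kappa)$-Lipschitz, the proximal map is nonexpansive, and their composition fixes $x^*$. Hence

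$$e_{k+1}\le\Big(1-\frac1\kappa+\delta\Big)e_k+\frac{\delta\zeta_*}L\le\Big(1-\frac1{2\kappa}\Big)e_k+\frac{\delta\zeta_*}L .$$

Since $2\delta\zeta_*/\mu\le\sqrt\epsilon/2$, we obtain

$$e_k\le e^{-k/(2\kappa)}\Delta_0+\sqrt\epsilon/2 .\tag{13}$$

Thus $e_{k_0}\le\sqrt\epsilon$. Theorem 4.1 gives the number of rounds and the precision. ∎

## Appendix E. Proof of Theorem 4.4

We run Algorithm 1 without smoothing, that is, with $J_0$ and $P_0$ defined from $W$ itself. The number $\eta$ now serves only as a tolerance. Lemmas B.1 and B.2 keep their proofs, because (8) holds trivially with $f,W$ in place of $f_\eta,W_\eta$. We need replacements for Lemmas B.3 and C.1.

After normalization, $f$ is holomorphic for $|\mathrm{Im}\,z|<\bar r:=\min\{1,r_0L/G\}$, with $|\nabla^2f|\le2$. Extend $W$ as $\frac12\sum_j(\partial_jf)^2$. Suppose that $\rho(h)\le K$. At complex points at distance less than $\bar r$ from the path, Lemma B.1 gives $|\nabla f|\le2K$ and $|\nabla W|\le M:=4K$. By Cauchy's estimate, $|\nabla^2W|\le2M/\bar r$ within distance $\bar r/2$ of the path.

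**Descent.** Take $\Lambda=3M\tau^2/\bar r$, and define $S$ from $\Lambda$ as before. If $\|w\|\le\eta/\Lambda$, the path moves by at most $\sqrt\tau\|w\|\le\bar r/2$. The Taylor remainder of $J_0$ is then at most $\frac12(1+2M\tau^2/\bar r)\|w\|^2$. This proves Lemma B.3 for $J_0$.

**Estimation.** Let $N$ be the least integer with $2^N\ge10M\tau^{3/2}/\eta_{\min}$. Use one fixed grid with $m=\lceil4N+18+6M\tau^2/\bar r\rceil$ cells. At the $N+1$ Chebyshev points of each cell, estimate $\varphi(t):=\nabla W(y(t))$ by forward differences with step

$$\upsilon=\frac{\bar r\,2^{-N}}{2\sqrt d\,(N+1)} .$$

The error at each point is at most $\sqrt d\,(M\upsilon/\bar r+12\nu K^2/\upsilon)$. This is at most $M2^{-N}/(N+1)$ when $\nu\le\delta^2/\mathrm{poly}(d,\tau,1/\bar r)$. Let $q$ be the piecewise polynomial of degree $N$ that interpolates these estimates, and put $\hat P(t)=\int_t^\tau q(s)\,ds$.

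For a cell $I$, let $E_I$ be the region inside its Bernstein ellipse of parameter $2$. It has diameter less than $2\tau/m$. We use the following classical facts (see [19, Chapters 8 and 15]). They extend to vector-valued functions by applying linear functionals.

- If $\varphi$ is holomorphic and bounded by $M$ in $E_I$, then its $k$th Chebyshev coefficient is at most $2M2^{-k}$. On $I$, its degree-$N$ truncation $\varphi_N$ has error at most $2M2^{-N}$, and its interpolant has error at most $4M2^{-N}$.
- The Lebesgue constant of the $N+1$ Chebyshev points is at most $N+1$.
- A polynomial of degree $k$ that is bounded by $1$ on $I$ is bounded by $2^k$ in $E_I$.

We maintain the following invariant: on each cell $I$, the iterate $h$ is a polynomial bounded by $3M\tau$ in $E_I$. It holds for $h=0$.

Under the invariant, the extension of $y$ to $E_I$ stays within $6M\tau^2/m<\bar r$ of the real path. So $\varphi$ is holomorphic and bounded by $M$ in $E_I$. The first two facts give $|q-\varphi|\le5M2^{-N}$ on $I$. Hence $\|\hat P-P_0[h]\|_*\le\eta_{\min}$, so the estimate is accurate. Also $|\hat P|\le2M\tau$ on $[0,\tau]$.

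Next, $|q-\varphi_N|\le7M2^{-N}$ on $I$. By the third fact, $|q|\le7M+2M(N+1)$ in $E_I$. Therefore, in $E_I$,

$$|\hat P|\le2M\tau+(2N+9)M\cdot\frac{2\tau}m\le3M\tau .$$

Since $\alpha\le1/(3\Lambda)\le1$, the new iterate is a convex combination of $h$ and $\hat P$. The invariant is preserved.

**Conclusion.** The proof of Theorem 4.1 now applies with no failure event. It yields a gradient of relative error $\delta$ from $\mathrm{poly}(d,\kappa,1/\bar r,\log\frac1\delta)$ queries. In method (5), inequality (13) gives $e_k\le2\Delta_0$. Thus $G\le3(\sqrt n\,\zeta_*+2L\Delta_0)$ in every call, which bounds $1/\bar r$ as required. ∎

## Appendix F. Proof of Theorem 5.1

The notation here is independent of Appendices A–E. Fix a smooth function $\psi$ supported in $[-1,1]$, with $\psi'(0)=1$. Fix also a smooth nondecreasing function $\Phi$ with $|\Phi'|,|\Phi''|\le1$ that equals $0$ on $(-\infty,\frac14]$ and a constant $\phi_0\in(0,\frac12]$ on $[\frac34,\infty)$. The constants $C$, and those in $O(\cdot)$, depend only on $p$, $\psi$ and $\Phi$.

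### F.1. Functions with a prescribed gradient norm

We choose a base function $f^0$ on $\mathbb R^2$ and coordinates $X(t,\theta)$, defined for $t\ge1$ and small $|\theta|$.

- For $p=\infty$, let $f^0=\frac12|x|^2$ and $X=(t,\frac12+\theta)$.
- For $p=1$, let $f^0=\frac12|x|^2$ and $X=(t+\theta,t-\theta)$.
- For $1<p<\infty$, let $q$ be the conjugate exponent. Let $X=t\,\omega(\theta)$, where $\omega$ parametrizes the unit $\ell_q$ circle by arc length and $\omega(0)=2^{-1/q}(1,1)$. Let $f^0$ be a strongly convex function with Lipschitz gradient that equals $\frac12\|x\|_q^2$ in a cone around the ray through $(1,1)$.

For $p=2$ we take $f^0=\frac12|x|^2$. For the other $p\in(1,\infty)$, such an $f^0$ is obtained as follows. Along the ray, $\frac12\|x\|_q^2$ has a constant positive definite Hessian $H$. By homogeneity, it agrees there with $\frac12x^\top Hx$ to second order. In polar coordinates measured from the ray, the difference is therefore $|x|^2E(\vartheta)$, with $E$ smooth near $0$ and $E=O(\vartheta^3)$. Multiply $E$ by a smooth cutoff at a small angle $\vartheta_0$. The resulting function has Hessian $H+O(\vartheta_0)$ away from the origin, as required.

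Put $\bar x=X(2,0)$ and $e=\partial_\theta X(2,0)$.

**Lemma F.1.** *Let $c,\eta>0$ be smaller than a constant depending on $p$. Let $a\in C^\infty(\mathbb R)$ vanish on a neighborhood of $(-\infty,1]$ and satisfy*

$$|a|\le c\eta^2,\qquad|a'|\le c\eta,\qquad|a''|\le c .\tag{14}$$

*Then there is $u\in C^\infty(\mathbb R^2)$, vanishing outside $\Omega:=X(\{t\ge1,\ |\theta|\le\eta\})$, such that:*

*(a) $\|\nabla(f^0+u)\|_p=\|\nabla f^0\|_p+a'(t)\,\psi(\theta/\eta)$ at every point $X(t,\theta)\in\Omega$;*

*(b) $|\nabla u|\le Cc\eta$ and $|\nabla^2u|\le Cc$;*

*(c) $|\langle\nabla u(\bar x),e\rangle-a(2)/\eta|\le Cc^2\eta$.*

*Proof.* Write $y=\theta/\eta$. We look for $u$ in the form

$$u(X(t,\theta))=a(t)\psi(y)+\eta^2V(t,y).\tag{15}$$

Separating the rough term in this way follows the Doss–Sussmann substitution (see [18]). We will find a smooth $V$ that vanishes for $|y|\ge1$ and near $t=1$, ensures (a), and satisfies

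$$|V_t|,\ |V_y|,\ |V_{yy}|,\ |V_{ty}|,\ \eta|V_{tt}|\le Cc^2 .\tag{16}$$

This suffices. By (14) and (16), the first derivatives of (15) in $(t,\theta)$ are $O(c\eta)$, and the second derivatives are $O(c)$. The map $X^{-1}$ has bounded first and second derivatives on $\Omega$, since its components are affine or homogeneous of degrees $1$ and $0$. This gives (b). Differentiating (15) in $\theta$ at $(2,0)$ gives (c).

For $p\in\{1,\infty\}$, take $V=0$. On $\Omega$, both $f=f^0$ and $f=f^0+u$ have positive partial derivatives, and for $p=\infty$ the first is the larger. Hence $\|\nabla f\|_p=\partial_t(f\circ X)$ for both functions, which gives (a). From now on, $1<p<\infty$.

*The equation for $V$.* Let $(b_1(\theta),b_2(\theta))$ be the basis dual to $(\omega(\theta),\omega'(\theta))$. For any $f$, with $F=f\circ X$,

$$\nabla f=F_t\,b_1+(F_\theta/t)\,b_2 .$$

The vector $b_1$ is the gradient of $\|\cdot\|_q$ at $\omega$. So $\|b_1\|_p=1$ and $\|\nabla f^0\|_p=t$. By Hölder's inequality, $\|b_1+sb_2\|_p\ge\langle b_1+sb_2,\omega\rangle=1$, so this norm has zero derivative in $s$ at $s=0$. The implicit function theorem then gives a smooth function $k$ near $(0,0)$ with

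$$\big\|(1-s^2k(\theta,s))\,b_1+s\,b_2\big\|_p=1 .$$

Put $M=t+a'(t)\psi(y)$ and $A=a/\eta^2$. For $f=f^0+u$, we have $F_t=M+\eta^2V_t$ and $F_\theta=\eta(V_y+A\psi')$. Taking $s=F_\theta/(tM)$ above, we see that $\|\nabla f\|_p=M$, which is (a), provided that

$$V_t+\mathcal H(t,y,V_y)=0,\tag{17}$$

where

$$\mathcal H(t,y,w):=\frac{v^2}{t^2M}\,k\Big(\eta y,\frac{\eta v}{tM}\Big),\qquad v:=w+A(t)\psi'(y).$$

Consider the region $t\ge1$, $|y|\le2$, $|w|\le c$. There $v,v_y,v_{yy},\eta v_t=O(c)$ by (14). Also $M\ge t/2$, and $M_t,M_y,M_{yy}=O(1)$. Therefore

$$\mathcal H,\ \mathcal H_y,\ \mathcal H_{yy},\ \eta\mathcal H_t=O(c^2t^{-3}),\qquad\mathcal H_w,\ \mathcal H_{yw}=O(ct^{-3}),\qquad\mathcal H_{ww}=O(t^{-3}).\tag{18}$$

*Solving the equation.* We solve (17) with $V(1,\cdot)=0$ by characteristics [6, Section 3.2]:

$$\dot y=\mathcal H_w,\qquad\dot w=-\mathcal H_y,\qquad(y,w)(1)=(y_0,0).$$

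If $1\le|y_0|\le2$, the solution is constant. If $|y_0|<1$, integrating (18) gives $|y-y_0|=O(c)$ and $|w|=O(c^2)$. For small $c$, the solution therefore stays in the region for all $t\ge1$.

The vector $(\partial_{y_0}y,\ c^{-1}\partial_{y_0}w)$ starts at $(1,0)$. By (18), it solves a linear system whose matrix is $O(ct^{-3})$. Grönwall's inequality gives $\partial_{y_0}y=1+O(c)$ and $\partial_{y_0}w=O(c^2)$, uniformly in $t$. Hence $y_0\mapsto y(t)$ is a diffeomorphism of $[-2,2]$ for every $t$, and

$$V(t,y(t))=\int_1^t(w\mathcal H_w-\mathcal H)\,ds$$

defines a smooth solution of (17) with $V_y=w$. It vanishes for $|y|\ge1$ and near $t=1$, and it has $V_y,V_{yy}=O(c^2)$. The remaining bounds in (16) follow from (18) and

$$V_t=-\mathcal H,\qquad V_{ty}=-\mathcal H_y-\mathcal H_wV_{yy},\qquad V_{tt}=-\mathcal H_t-\mathcal H_wV_{ty}.\qquad∎$$

### F.2. The instances

Relabel the coordinates so that the first two lie in the same block. Identify $\mathbb R^2$ with their span, and define

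$$f_1(x)=(f^0+u)(x_1,x_2)+\frac12\sum_{j\ge3}x_j^2,\qquad f_2(x)=\frac12\big|x-\bar x-\nabla f^0(\bar x)\big|^2 .$$

Only worker 1 depends on $a$. For small $c$, part (b) shows that both functions are $L$-smooth and $\mu$-strongly convex, with constants depending only on $p$. For $p\in\{1,2,\infty\}$, their Hessians are $I+O(c)$, so we can take $L/\mu=2$.

**A solution reveals $a(2)$.** For $x\in\mathbb R^2$, let $\Gamma(x)=\nabla f^0(x)-\nabla f^0(\bar x)+x-\bar x$. This map is Lipschitz and satisfies $|\Gamma(x)|\ge|x-\bar x|$. The minimizer $x^*$ lies in $\mathbb R^2$ and solves $\Gamma(x^*)=-\nabla u(x^*)$.

By (b), $|x^*-\bar x|\le Cc\eta$. In particular, $\zeta_*$ and $\Delta_0$ can be taken to be constants. Using (b) again, $|\Gamma(x^*)+\nabla u(\bar x)|\le Cc^2\eta$. By (c), every $\hat x$ with $|\hat x-x^*|\le c^2\eta$ therefore satisfies

$$\big|a(2)/\eta+\langle\Gamma(\hat x_1,\hat x_2),e\rangle\big|\le Cc^2\eta .\tag{19}$$

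**A reference worker.** If $(x_1,x_2)\notin\Omega$, the answer of worker 1 does not depend on $a$. Suppose that $(x_1,x_2)\in\Omega$. Let $M$ be the right side of (a), and let $N$ be the norm of the gradient block containing the first two coordinates. The number $N$ is determined by $M$ and the query. For $j=1,2$, the $j$th symbol is Bernoulli with parameter $\pi_jM/N$, where

$$\pi_j=\frac{\partial_j(f^0+u)}{\|\nabla(f^0+u)\|_p}>0 .$$

The *reference worker* answers in the same way, with the same floats, except that it replaces $\pi_j$ by $\pi_j^0=\partial_jf^0/\|\nabla f^0\|_p$. Its answer depends on $a$ only through the single number $a'(t)$.

**Lemma F.2.** *For any server, replacing worker 1 by the reference worker changes the law of a $T$-round transcript by at most $C\eta\sqrt T$ in total variation.*

*Proof.* A Bernoulli variable with parameter $\pi_jM/N$ is the product of independent Bernoulli variables with parameters $\pi_j$ and $M/N$. By data processing, the Kullback–Leibler divergence between the two answers is at most

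$$\sum_{j=1}^2\mathrm{KL}\big(\mathrm{Be}(\pi_j)\,\|\,\mathrm{Be}(\pi_j^0)\big).$$

When $0<\pi_j^0<1$, the $j$th term is at most $(\pi_j-\pi_j^0)^2/(\pi_j^0(1-\pi_j^0))$. By (b), $|\pi_j-\pi_j^0|\le C\eta/t$. For $p<\infty$, the numbers $\pi_j^0$ are bounded away from $0$ and $1$. For $p=\infty$, we have $\pi_1=\pi_1^0=1$ and $\frac1{4t}\le\pi_2^0\le\frac34$. In both cases the divergence is at most $C\eta^2$, for every query. The chain rule and Pinsker's inequality finish the proof. ∎

### F.3. Proof of part (i)

Let $m=\lfloor(c^4/\epsilon)^{2/3}\rfloor$ and $\eta=m^{-3/4}$, so that $\sqrt\epsilon\le c^2\eta$. For $\sigma\in\{-1,1\}^m$, put

$$a(t)=\frac c{m^2}\sum_{k=1}^m\sigma_k\,\Phi\big(m(t-1)-k+1\big),\qquad\Sigma_k=\sigma_1+\dots+\sigma_k .$$

Call $\sigma$ *good* if $\max_k|\Sigma_k|\le2\sqrt m$. By Kolmogorov's inequality, a uniformly random $\sigma$ is good with probability at least $3/4$. Good signs satisfy (14), so they define an instance. The reference worker is defined for every $\sigma$, because it uses only $a'$. Note that

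$$a(2)/\eta=c\,\phi_0\,\eta\,\Sigma_m/\sqrt m .$$

Suppose that $T\le m/2$. Draw $\sigma$ uniformly and run the server against the reference worker. Let $\Pi$ be the probability that its output satisfies (19). By the server's guarantee on good instances and Lemma F.2,

$$\Pi\ge\tfrac34\big(\tfrac23-Cm^{-1/4}\big).$$

On the other hand, $a'(t)$ depends on at most one sign, whose index is determined by the query. Reveal that sign along with each answer. Conditionally on the server's randomness and everything it has seen, at least $m/2$ signs remain independent and uniform. So $\Sigma_m$ takes any given value with conditional probability $O(m^{-1/2})$. Inequality (19) confines $\Sigma_m$ to an interval of length $O(c\sqrt m)$ determined by the output. Hence

$$\Pi\le C(c+m^{-1/2}).$$

Fix $c$ small, and then take $\epsilon$ small, so that $m$ is large. The two bounds on $\Pi$ contradict each other. Therefore $T>m/2\ge c_0\epsilon^{-2/3}$. ∎

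### F.4. Proof of part (ii)

Let $\eta=\sqrt\epsilon/c^2$ and $a_\pm(t)=\pm c\eta^2\Phi(t-1)$. Both functions satisfy (14). By (a), every block norm of either instance equals the corresponding norm for $u=0$, up to a factor $1+O(c\eta^2)$. If $\nu\ge C_0\epsilon$ with $C_0$ large, worker 1 may therefore report the floats of $u=0$ in both instances. Let it do so.

By Lemma F.2, passing to the reference worker costs at most $C\eta\sqrt T$ in total variation. Each of the reference worker's $d$ Bernoulli parameters is within $O(\eta^2)$ of its value for $u=0$. Thus both transcripts are within $C(\eta\sqrt T+dT\eta^2)$ in total variation of the transcript for $u=0$.

We have $a_\pm(2)/\eta=\pm c\phi_0\eta$. For small $c$, the two events (19) are therefore disjoint, and one of them has probability at most $1/2$ when $u=0$. It follows that

$$\tfrac23\le\tfrac12+C\big(\eta\sqrt T+dT\eta^2\big).$$

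Hence $T\ge1/(Cd\eta^2)\ge c_0/(d\epsilon)$. ∎
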